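# A Short Proof of Asymptotic Normality for Sampling-based Gaussian Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the central limit theorem of Lee, Schifano and Wang (2023) for inverse-probability weighted subsample estimators in Gaussian mixture regression. The data are independent and identically distributed, the model is identifiable up to labels with nonsingular information, and the true parameter is interior to a compact set. The subsample is drawn with replacement at a vanishing sampling fraction, under the original moment condition on the weighted score. The proof consists of one uniform law of large numbers, which handles both consistency and the Hessian, and one expansion of a characteristic function. It needs no condition on third derivatives, and a finite fourth moment of the covariates replaces the weighted eighth-moment conditions.

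**Keywords** *characteristic function; inverse probability weighting; subsampling; uniform law of large numbers*

## 1 Introduction

Finite mixtures of regressions describe populations in which the response depends on the covariates differently across unobserved groups (McLachlan and Peel, 2004). Their likelihoods must be maximized iteratively, which is expensive for large data sets. One remedy is to maximize a weighted likelihood computed from a small nonuniform subsample.

For logistic regression, Wang et al. (2018) proved asymptotic normality of such an estimator and used the result to choose the subsampling probabilities. Zhu and Jiang (2018) treated strongly convex objectives with Lipschitz Hessians, assuming weighted fourth moments of the gradient, the Hessian and the Lipschitz constant. Wang et al. (2022b) treated concave objectives with Lipschitz Hessians and probabilities bounded below at the order $1/n$. Martingale methods were used by Wang et al. (2022a) for generalized linear models and by Vayness and Sangnier (2026) for convex kernel methods. These results do not cover the nonconcave mixture likelihood. That case is Theorem 1 of Lee et al. (2023), which assumes weighted eighth moments, a bound on third derivatives, and a moment condition on the weighted score.

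In this paper, we prove that theorem using only the last of these conditions to control the sampling. The key observation is that the score is almost surely nonzero. Every integrable function can therefore be approximated by simple functions bounded by a multiple of the norm of the score. Inverse probability weighting preserves the mean of the approximation error, whatever the probabilities are. This gives a uniform law of large numbers that applies to the log-likelihood and its Hessian alike, so that no variance bound or Lipschitz bound for the Hessian is needed.

The underlying tools are classical. Approximation by simple functions is the method behind the Banach space law of large numbers of Mourier (1953); see Spencer and Miller (2022) for related uniform laws for randomly weighted sums. The unbiasedness identity is due to Hansen and Hurwitz (1943). Consistency and linearization follow Wald (1949) and Cramér (1946), and the last step adapts the textbook characteristic function proof of the central limit theorem. Our lower bound on the variance is the Cauchy–Schwarz bound that Wang et al. (2018) used to find optimal probabilities.

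Section 2 states the model, the theorem and two lemmas. Section 3 gives two examples, and Section 4 concludes. The complete proofs follow under Supplementary Material.

## 2 Mixture Regression Model and Asymptotic Normality

### 2.1 Gaussian Mixture Regression

Let $z_i=(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $z=(\mathbf x,y)$, where $\mathbf x\in\mathbb R^d$ has first entry one. Given $\mathbf x$, the response has density $f(y|\mathbf x;\boldsymbol\theta_t)$ from the family

$$
f(y|\mathbf x;\boldsymbol\theta)=\sum_{j=1}^J\frac{p_j}{\sqrt{2\pi}\,\sigma_j}\exp\left\{-\frac{(y-\mathbf x^{\mathrm T}\boldsymbol\beta_j)^2}{2\sigma_j^2}\right\}. \tag{1}
$$

Here $\boldsymbol\theta=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_J,\sigma_1,\dots,\sigma_J,p_1,\dots,p_{J-1})$ ranges over a set $\Theta$ on which all $\sigma_j$ and $p_j$ are positive, with $p_J=1-\sum_{j<J}p_j$. The true value $\boldsymbol\theta_t$ is interior to $\Theta$. The model is identifiable up to labels: if $\boldsymbol\theta\in\Theta$ and $f(\cdot|\mathbf x;\boldsymbol\theta)=f(\cdot|\mathbf x;\boldsymbol\theta_t)$ for almost every $\mathbf x$, then $\boldsymbol\theta$ is a relabeling of $\boldsymbol\theta_t$.

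Write $m(z,\boldsymbol\theta)=\log f(y|\mathbf x;\boldsymbol\theta)$, and let dots denote derivatives in $\boldsymbol\theta$. The score at the true value is $s(z)=\dot m(z,\boldsymbol\theta_t)$.

### 2.2 Subsample-based Estimation

Let $\pi_1,\dots,\pi_n$ be positive probabilities summing to one, which may depend on the data. Let $\mathcal F_n$ be the $\sigma$-field generated by the data and these probabilities. Given $\mathcal F_n$, draw $r$ observations independently with replacement, and denote them and their probabilities by $z_i^*$ and $\pi_i^*$. The estimator $\tilde{\boldsymbol\theta}$ is any measurable maximizer over $\Theta$ of

$$
\ell^*(\boldsymbol\theta)=\sum_{i=1}^r\frac{m(z_i^*,\boldsymbol\theta)}{\pi_i^*}. \tag{2}
$$

Since (2) does not distinguish labels, they must be aligned. If $\Theta$ contains more than one labeling of $\boldsymbol\theta_t$, we replace $\tilde{\boldsymbol\theta}$ by its relabeling nearest to $\boldsymbol\theta_t$. Define

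$$
\mathbf M_t=\frac1n\sum_{i=1}^n\ddot m(z_i,\boldsymbol\theta_t),\qquad
\mathbf V_\pi=\sum_{i=1}^n\frac{s(z_i)s(z_i)^{\mathrm T}}{n^2\pi_i},\qquad
\mathbf V=\mathbf M_t^{-1}\mathbf V_\pi\mathbf M_t^{-1}.
$$

**Assumption 1.** *$\mathbf M_t$ converges in probability to a nonsingular matrix.*

**Assumption 2.** *$E\|\mathbf x\|^4<\infty$.*

**Assumption 3.** *$\Theta$ is compact.*

**Assumption 4.** *For some $\delta>0$, $\;n^{-2-\delta}\sum_{i=1}^n\pi_i^{-1-\delta}\|s(z_i)\|^{2+\delta}=O_P(1)$.*

Each assumption follows from the one with the same number in Lee et al. (2023). Their first requires a definite limit for the Hessian throughout a neighborhood of $\boldsymbol\theta_t$. (It is printed as positive definite although the limit at $\boldsymbol\theta_t$ is negative definite; we use only nonsingularity.) Their second includes $n^{-2}\sum_i\pi_i^{-1}\|\mathbf x_i\|^8=O_P(1)$. By the Cauchy–Schwarz inequality,

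$$
\Big(\frac1n\sum_{i=1}^n\|\mathbf x_i\|^4\Big)^2\le\frac1{n^2}\sum_{i=1}^n\frac{\|\mathbf x_i\|^8}{\pi_i},
$$

and the left side would diverge almost surely if $E\|\mathbf x\|^4$ were infinite. Their third is compactness together with a bound on third derivatives. Their fourth, evaluated at $\boldsymbol\theta_t$ and with the factor $\pi_i^{-1-\delta}$ read inside the sum, is ours.

**Theorem 1.** *In the setting above, suppose that Assumptions 1–4 hold, $r,n\to\infty$ and $r/n\to0$. Then $\mathbf V$ is well defined and positive definite with probability tending to one, and*

$$
\sqrt r\,\mathbf V^{-1/2}(\tilde{\boldsymbol\theta}-\boldsymbol\theta_t)\longrightarrow N(\mathbf 0,\mathbf I)\quad\text{in distribution}. \tag{3}
$$

**Remark 1.** Statement (3) is the conclusion of Theorem 1 of Lee et al. (2023). It concerns the global maximizer, allows probabilities that depend on the responses, and does not require $\mathbf V$ to converge. We have made explicit four conventions that we read as implicit in their statement: independent and identically distributed data, sampling with replacement, an interior true value, and aligned labels.

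### 2.3 A Uniform Law for Weighted Subsamples

For a function $g$ of $z$, put

$$
Pg=Eg(z),\qquad P_ng=\frac1n\sum_{i=1}^ng(z_i),\qquad P^*g=\frac1r\sum_{i=1}^r\frac{g(z_i^*)}{n\pi_i^*}.
$$

Let $E_*$ denote expectation given $\mathcal F_n$. For every integrable $g$ and every choice of probabilities,

$$
E_*(P^*g)=P_ng,\qquad E(P^*g)=Pg. \tag{4}
$$

Beyond (4), the probabilities enter the proof only through the weighted score of a single draw, $\boldsymbol\xi=s(z_1^*)/(n\pi_1^*)$. It satisfies

$$
E_*\boldsymbol\xi=P_ns,\qquad E_*\boldsymbol\xi\boldsymbol\xi^{\mathrm T}=\mathbf V_\pi,\qquad E_*\|\boldsymbol\xi\|^{2+\delta}=O_P(1), \tag{5}
$$

the last relation being Assumption 4. By Jensen's inequality, $E_*\|\boldsymbol\xi\|^2=O_P(1)$ and we may assume $\delta\le1$.

The first lemma collects routine facts about the model and does not involve subsampling.

**Lemma 1.** *Under Assumptions 1–3:*

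*(a) $\sup_\Theta|m|$, $\sup_\Theta\|\ddot m\|$ and $\|s\|^2$ are integrable, and $s\ne\mathbf 0$ almost surely.*

*(b) $Ps=\mathbf 0$, the matrix $\mathcal I=P(ss^{\mathrm T})=-P\ddot m(\cdot,\boldsymbol\theta_t)$ is positive definite, and $\mathbf M_t\to-\mathcal I$ in probability.*

*(c) The maximizers of $L(\boldsymbol\theta)=Pm(\cdot,\boldsymbol\theta)$ over $\Theta$ are the relabelings of $\boldsymbol\theta_t$ in $\Theta$.*

The second lemma is the source of the simplification. Let $\|\cdot\|_\infty$ denote the supremum norm over $\Theta$.

**Lemma 2.** *Let $g(z,\boldsymbol\theta)$ be real valued, measurable in $z$ and continuous in $\boldsymbol\theta$, with $E\|g(z,\cdot)\|_\infty<\infty$. Under Assumptions 1–4, $\|P^*g-Pg\|_\infty\to0$ in probability as $r,n\to\infty$.*

**Remark 2.** The natural envelope of $\ddot m$ has order $\|z\|^4$. A direct variance bound for the subsample Hessian thus calls for weighted eighth moments, and a mean value bound on its variation in $\boldsymbol\theta$ calls for third derivatives. These are the conditions in Assumptions 2 and 3 of Lee et al. (2023). Lemma 2 replaces both calculations and also gives consistency. This comparison is based on their article; we have not consulted the separate supplement that contains their proof.

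## 3 Examples

In both examples, Assumptions 1–3 are in force.

**Example 1.** For uniform probabilities, Assumption 4 reads $P_n\|s\|^{2+\delta}=O_P(1)$. By (6) below, it holds whenever $E\|\mathbf x\|^{4+2\delta}<\infty$. Assumption 2 of Lee et al. (2023) requires $E\|\mathbf x\|^8<\infty$ in this case.

**Example 2.** Let $\pi_i\propto\|\mathbf Cs(z_i)\|$, where the matrix $\mathbf C$ may depend on the data and both $\mathbf C$ and $\mathbf C^{-1}$ are $O_P(1)$. Then

$$
\|\boldsymbol\xi\|\le\|\mathbf C\|\,\|\mathbf C^{-1}\|\,P_n\|s\|=O_P(1),
$$

and the bound depends only on the data, so Assumption 4 holds automatically. The choices $\mathbf C=\mathbf M_t^{-1}$ and $\mathbf C=\mathbf I$ give the optimal probabilities in equations (6) and (7) of Lee et al. (2023). Theorem 1 therefore applies to them with no further condition on the probabilities.

## 4 Conclusion

We derived the asymptotic normality of the weighted subsample estimator from a uniform law of large numbers and the three moments in (5). The argument does not pass through the full-data estimator, and it uses neither third derivatives nor a central limit theorem for arrays or martingales. Like the original theorem, it concerns an exact maximizer of (2). It does not address the convergence of EM iterations or the estimator that pools a pilot sample with a second subsample.

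## Supplementary Material

### S.1 Proof of Lemma 1

(a) Write $m=\log\sum_je^{a_j}$, where $a_j$ is the logarithm of the $j$th term of (1). Each $a_j$ is a quadratic polynomial in $z$ whose coefficients are smooth in $\boldsymbol\theta$. Since $\Theta$ is compact and $\|z\|\ge1$, the quantities $a_j$, $\dot a_j$ and $\ddot a_j$ are bounded on $\Theta$ by a constant times $\|z\|^2$.

The map $(a_1,\dots,a_J)\mapsto\log\sum_je^{a_j}$ has first derivatives $\tau_j=e^{a_j}/\sum_ke^{a_k}\in(0,1]$ and second derivatives $\tau_j1_{\{j=k\}}-\tau_j\tau_k$, all of which are bounded. By the chain rule, there is a constant $C$ such that on $\Theta$,

$$
|m|+\|\dot m\|\le C\|z\|^2,\qquad\|\ddot m\|\le C\|z\|^4. \tag{6}
$$

Under (1), $E(|y|^q\,|\,\mathbf x)\le C_q\|\mathbf x\|^q$ for each $q>0$. Hence $E\|z\|^4<\infty$, which gives the integrability claims. The first coordinate of $s$ is $\tau_1(y-\mathbf x^{\mathrm T}\boldsymbol\beta_1)/\sigma_1^2$ evaluated at $\boldsymbol\theta_t$. It is almost surely nonzero because $y$ has a conditional density.

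(b) For fixed $\mathbf x$ and $\boldsymbol\theta$ near $\boldsymbol\theta_t$, the functions $f$, $\dot f$ and $\ddot f$ are bounded by $C_{\mathbf x}e^{-cy^2}$ for some $c>0$. We may therefore differentiate $\int f\,dy=1$ twice to get $\int\dot f\,dy=\mathbf 0$ and $\int\ddot f\,dy=\mathbf 0$. Since $\dot m=\dot f/f$ and $\ddot m+\dot m\dot m^{\mathrm T}=\ddot f/f$, averaging over $\mathbf x$ gives both identities. The law of large numbers gives $\mathbf M_t\to-\mathcal I$. By Assumption 1, the positive semidefinite matrix $\mathcal I$ is nonsingular.

(c) The difference $L(\boldsymbol\theta_t)-L(\boldsymbol\theta)$ is the expected Kullback–Leibler divergence between the two conditional densities. It is nonnegative, and it vanishes exactly when they agree for almost every $\mathbf x$. Identifiability gives the claim. ∎

### S.2 Proof of Lemma 2

Since $\Theta$ is compact, there is a dense sequence $h_1=0,h_2,h_3,\dots$ in $C(\Theta)$. If $\|s(z)\|\ge1/K$, let $g_K(z,\cdot)$ be the member of $\{h_1,\dots,h_K\}$ nearest to $g(z,\cdot)$, breaking ties by the smallest index. Otherwise let $g_K(z,\cdot)=0$. Thus

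$$
g_K=\sum_{k=1}^Kh_k1_{B_k}
$$

for measurable sets $B_k$, depending on $K$, that satisfy $1_{B_k}\le K\|s\|$.

The error $d_K(z)=\|g(z,\cdot)-g_K(z,\cdot)\|_\infty$ is at most $\|g(z,\cdot)\|_\infty$, and it tends to zero whenever $s(z)\ne\mathbf 0$. By Lemma 1(a) and dominated convergence, $Pd_K\to0$. Now

$$
\|P^*g-Pg\|_\infty\le P^*d_K+Pd_K+\sum_{k=1}^K\|h_k\|_\infty\,|P^*1_{B_k}-P1_{B_k}|. \tag{7}
$$

Fix $K$. Given $\mathcal F_n$, the variable $P^*1_{B_k}$ has mean $P_n1_{B_k}=P1_{B_k}+o_P(1)$ and variance at most $K^2E_*\|\boldsymbol\xi\|^2/r=o_P(1)$. By the conditional Chebyshev inequality and bounded convergence, the sum in (7) is $o_P(1)$. By (4), the other two terms together have expectation $2Pd_K$. Markov's inequality gives, for each $\epsilon>0$,

$$
\limsup_{r,n\to\infty}\Pr(\|P^*g-Pg\|_\infty>2\epsilon)\le2Pd_K/\epsilon .
$$

Letting $K\to\infty$ completes the proof. ∎

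### S.3 Proof of Theorem 1

*Step 1: Linearization.* Before its labels are aligned, $\tilde{\boldsymbol\theta}$ maximizes $P^*m=\ell^*/(nr)$ over $\Theta$. Lemmas 1 and 2 give

$$
0\le L(\boldsymbol\theta_t)-L(\tilde{\boldsymbol\theta})\le2\|P^*m-L\|_\infty=o_P(1).
$$

The functions $L$ and $P\ddot m$ are continuous by dominated convergence. As $\Theta$ is compact, the distance from $\tilde{\boldsymbol\theta}$ to the set of maximizers of $L$ is $o_P(1)$. Relabelings are continuous and leave $\ell^*$ unchanged. By Lemma 1(c), the aligned estimator therefore converges in probability to $\boldsymbol\theta_t$ and attains the same value of $\ell^*$.

With probability tending to one, $\tilde{\boldsymbol\theta}$ lies in an open ball about $\boldsymbol\theta_t$ contained in $\Theta$. The gradient of $\ell^*$ then vanishes at $\tilde{\boldsymbol\theta}$, so

$$
\mathbf 0=P^*s+\mathbf H(\tilde{\boldsymbol\theta}-\boldsymbol\theta_t),\qquad
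\mathbf H=\int_0^1P^*\ddot m\{\cdot,\boldsymbol\theta_t+v(\tilde{\boldsymbol\theta}-\boldsymbol\theta_t)\}\,dv. \tag{8}
$$

Lemma 2 applied to the entries of $\ddot m$, together with the continuity of $P\ddot m$, gives $\mathbf H\to-\mathcal I$ in probability. Hence $\mathbf H^{-1}\mathbf M_t=\mathbf I+o_P(1)$.

*Step 2: Bounds on the variance.* We have $\operatorname{tr}\mathbf V_\pi=E_*\|\boldsymbol\xi\|^2=O_P(1)$. For every unit vector $\mathbf u$,

$$
(\mathbf u^{\mathrm T}\mathbf V_\pi\mathbf u)^{1/2}\ge E_*|\mathbf u^{\mathrm T}\boldsymbol\xi|=P_n|\mathbf u^{\mathrm T}s|\ge\mathbf u^{\mathrm T}P_n\!\left(\frac{ss^{\mathrm T}}{\|s\|}\right)\mathbf u .
$$

The last matrix converges almost surely to $P(ss^{\mathrm T}/\|s\|)$, which has the same null space as $\mathcal I$ and so is positive definite. Thus $\mathbf V_\pi$ and $\mathbf M_t$ are nonsingular with probability tending to one, and they and their inverses are $O_P(1)$. In particular, $\mathbf V^{1/2}$ and $\mathbf V^{-1/2}$ are $O_P(1)$.

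*Step 3: The characteristic function.* Put $\mathbf A=-\mathbf V^{-1/2}\mathbf M_t^{-1}$ when this is defined, and $\mathbf A=\mathbf 0$ otherwise. Then $\mathbf A$ is $\mathcal F_n$-measurable and $O_P(1)$, and $\mathbf A\mathbf V_\pi\mathbf A^{\mathrm T}=\mathbf I$ with probability tending to one. For real $v$ and $0<\delta\le1$,

$$
|e^{\mathrm iv}-1-\mathrm iv+v^2/2|\le\min(v^2,|v|^3)\le|v|^{2+\delta}.
$$

For a fixed vector $\mathbf t$, this inequality and (5) give

$$
E_*\exp\Big(\frac{\mathrm i\,\mathbf t^{\mathrm T}\mathbf A\boldsymbol\xi}{\sqrt r}\Big)
=1+\frac{\mathrm i\,\mathbf t^{\mathrm T}\mathbf AP_ns}{\sqrt r}-\frac{\|\mathbf t\|^2}{2r}+O_P(r^{-1-\delta/2}).
$$

By Lemma 1, $P_ns=O_P(n^{-1/2})$. Since $r/n\to0$, the linear term is $o_P(1/r)$. The draws are independent and identically distributed given $\mathcal F_n$, so $\mathbf W=\sqrt r\,\mathbf AP^*s$ satisfies

$$
E_*e^{\mathrm i\mathbf t^{\mathrm T}\mathbf W}=\Big\{1-\frac{\|\mathbf t\|^2+o_P(1)}{2r}\Big\}^r\longrightarrow e^{-\|\mathbf t\|^2/2}\quad\text{in probability}.
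$$

The left side has modulus at most one, so its expectation has the same limit. By Lévy's continuity theorem, $\mathbf W\to N(\mathbf 0,\mathbf I)$ in distribution. Finally, (8) and Steps 1 and 2 show that, with probability tending to one,

$$
\sqrt r\,\mathbf V^{-1/2}(\tilde{\boldsymbol\theta}-\boldsymbol\theta_t)=\mathbf V^{-1/2}(\mathbf H^{-1}\mathbf M_t)\mathbf V^{1/2}\,\mathbf W=\{\mathbf I+o_P(1)\}\mathbf W .
$$

Slutsky's lemma gives (3). ∎
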